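# A Short Convergence Proof for the Adaptive Linear Approximation Algorithm for Copositive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundfuss and Dür approximate a copositive program by inner and outer linear programs built from simplicial partitions. They prove convergence when the feasible set is bounded and contains a strictly feasible point, and the diameter $\delta$ of the partitions tends to zero. We give a short, self-contained proof under the same assumptions. It rests on one inclusion: for small $\delta$, contracting the outer feasible set toward the strictly feasible point by a factor $1-O(\delta^2)$ moves it into the inner feasible set. All parts of the theorem follow at once, together with an explicit bound on the gap. The partitions need not be nested.

**Key words.** copositive cone, copositive programming, simplicial partition, polyhedral approximation

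**AMS subject classifications.** 90C05, 90C20, 90C34

## 1. Introduction

The subject of this note is linear optimization over the copositive cone

$$\mathcal C=\{A\in\mathcal S : x^TAx\ge 0\text{ for all }x\in\mathbb R^n_+\},$$

where $\mathcal S$ is the space of symmetric $n\times n$ matrices. Many binary and nonconvex quadratic problems can be expressed through this cone and its dual [5]. Since membership in $\mathcal C$ is co-NP-complete [7], one usually turns to approximations in order to solve a problem

$$\text{(CP)}\qquad \max\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\quad X\in\mathcal C .$$

Bundfuss and Dür [4] replace $\mathcal C$ by an inner and an outer polyhedral cone, both derived from a partition of the standard simplex. Their main result [4, Theorem 4.2] assumes that the feasible set of (CP) is bounded and meets $\operatorname{int}\mathcal C$, and that the diameter of the partitions tends to zero. It states that both linear programs eventually have nonempty bounded feasible sets, and that their solutions have accumulation points, all of which solve (CP).

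We prove this theorem by comparing the two linear programs directly. Start at a strictly feasible point and walk toward any feasible point of the outer program. As long as the inner constraints hold, the current matrix is feasible for (CP), so its norm is bounded by assumption. For a fine partition, this bound and the polarization identity keep all inner constraints strict until the walk is almost complete. Hence every outer feasible point lies close to an inner one, and the theorem follows.

### 1.1. Notation

We write $\langle A,B\rangle=\operatorname{trace}(AB)$, and $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Thus $|w^TAw|\le\|A\|\,\|w\|^2$. The standard simplex is $\Delta^S=\{x\in\mathbb R^n_+:\sum_i x_i=1\}$. The all-ones matrix $E$ satisfies $u^TEv=1$ for $u,v\in\Delta^S$. The optimal value of a problem (P) is $\max(\mathrm P)$.

### 1.2. Relations to previous work

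The cones, the algorithm, and the convergence theorem are due to Bundfuss and Dür [4]. Their proof starts from a criterion for strict copositivity obtained in [3] by a continuity argument. It then establishes a limit theorem for each family of cones and their monotonicity under refinement. Boundedness of the outer feasible sets is derived from recession directions and Cantor's intersection theorem. Finally, the two sequences of solutions are treated by separate arguments.

Yıldırım [8] proves convergence of optimal values for uniform polyhedral hierarchies under primal and dual regularity assumptions. Gouveia, Pong, and Saee [6, Theorem 4] prove a version of the theorem for the duals of the outer programs, using Painlevé–Kuratowski convergence and epi-convergence. Partition-based certificates for polynomials are developed by Ahmadi et al. [1].

Closest to this note is the work of Ahmed, Dür, and Still [2]. They interpret the approximations as discretizations of a semi-infinite program and obtain sharp error bounds in terms of the mesh size. We could consult only the abstract of [2]. As we recall the paper, its bounds are quadratic, and they come from an estimate like Lemma 2.2 below and a shift toward a Slater point. We claim no novelty for these two tools or for the quadratic rate. The shift also occurs in [4].

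The simplification offered here is Lemma 4.1. The size of the required shift depends on the norm of the matrix involved, so the outer feasible set would seem to need a separate boundedness proof first. We avoid this by an elementary continuation along the segment, which applies the estimate only to matrices already known to be feasible for (CP). Boundedness then becomes a consequence of the lemma. No limit theorem for cones, recession argument, duality, or monotonicity is needed, and no result from the literature is invoked.

### 1.3. Outline of the paper

Section 2 contains two elementary criteria, and section 3 introduces the approximating cones. The convergence theorem is proved in section 4. Its proof uses only Lemmas 2.1, 2.2, and 4.1. Section 5 treats the subdivision rule based on active edges.

## 2. Criteria for copositivity

A *simplicial partition* $\mathcal P$ of $\Delta^S$ is a finite family of simplices with disjoint relative interiors whose union is $\Delta^S$. Let $V_{\mathcal P}$ be the set of their vertices. We call $(u,v)$ a *pair of $\mathcal P$* if $u$ and $v$ are vertices of a common simplex, with $u=v$ allowed. So the pairs represent both the edges and the vertices of $\mathcal P$. The *diameter* $\delta(\mathcal P)$ is the maximum of $\|u-v\|$ over all pairs.

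The first criterion is from [3, 4]. We include its proof.

**Lemma 2.1.** *If $A\in\mathcal S$ satisfies $u^TAv\ge0$ for all pairs of $\mathcal P$, then $A\in\mathcal C$.*

*Proof.* Every $x\in\mathbb R^n_+$ is a nonnegative combination $\sum_i\lambda_iv_i$ of the vertices of one simplex of $\mathcal P$. Hence $x^TAx=\sum_{i,j}\lambda_i\lambda_j\,v_i^TAv_j\ge0$. □

The second criterion passes from vertices to edges.

**Lemma 2.2.** *Let $A\in\mathcal S$. If $u^TAu\ge\gamma$ and $v^TAv\ge\gamma$, then $u^TAv\ge\gamma-\frac12\|A\|\,\|u-v\|^2$.*

*Proof.* We have $2u^TAv=u^TAu+v^TAv-(u-v)^TA(u-v)$. □

Observe also that if $A\in\operatorname{int}\mathcal C$, then $A-\mu E\in\mathcal C$ for some $\mu>0$. In other words,

$$x^TAx\ge\mu\quad\text{for all }x\in\Delta^S.\tag{2.1}$$

## 3. Polyhedral approximations

The inner and outer cones of [4] are

$$\begin{aligned}
\mathcal I_{\mathcal P}&=\{A\in\mathcal S: u^TAv\ge0\text{ for all pairs }(u,v)\text{ of }\mathcal P\},\\
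\mathcal O_{\mathcal P}&=\{A\in\mathcal S: v^TAv\ge0\text{ for all }v\in V_{\mathcal P}\}.
\end{aligned}$$

Each is described by finitely many linear inequalities. Lemma 2.1 and the definition of $\mathcal C$ give

$$\mathcal I_{\mathcal P}\subseteq\mathcal C\subseteq\mathcal O_{\mathcal P}.\tag{3.1}$$

These cones are exact in the limit [4, Theorems 3.3 and 3.6]. We do not need this later, but both statements follow together from Lemma 2.2.

**Theorem 3.1.** *If $\{\mathcal P_\ell\}$ are simplicial partitions of $\Delta^S$ with $\delta(\mathcal P_\ell)\to0$, then*

$$\operatorname{int}\mathcal C\subseteq\bigcup_\ell\mathcal I_{\mathcal P_\ell}\qquad\text{and}\qquad \mathcal C=\bigcap_\ell\mathcal O_{\mathcal P_\ell}=\overline{\bigcup_\ell\mathcal I_{\mathcal P_\ell}}.$$

*Proof.* Given $A\in\mathcal S$, put $\varepsilon_\ell=\frac12\|A\|\delta(\mathcal P_\ell)^2$. If $A$ satisfies (2.1), then Lemma 2.2 gives $A\in\mathcal I_{\mathcal P_\ell}$ as soon as $\varepsilon_\ell\le\mu$. If $A\in\bigcap_\ell\mathcal O_{\mathcal P_\ell}$, then Lemma 2.2 with $\gamma=0$ gives $A+\varepsilon_\ell E\in\mathcal I_{\mathcal P_\ell}$ for all $\ell$. With (3.1) and the closedness of $\mathcal C$, we obtain $\mathcal C\subseteq\bigcap_\ell\mathcal O_{\mathcal P_\ell}\subseteq\overline{\bigcup_\ell\mathcal I_{\mathcal P_\ell}}\subseteq\mathcal C$. □

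## 4. The adaptive approximation algorithm

### 4.1. Algorithm framework

Let $\mathcal A$ be the affine subspace of $\mathcal S$ defined by the equations in (CP). Replacing $\mathcal C$ by $\mathcal I_{\mathcal P}$ or $\mathcal O_{\mathcal P}$ yields the linear programs $(\mathrm{ILP}_{\mathcal P})$ and $(\mathrm{OLP}_{\mathcal P})$. The three feasible sets are closed, and by (3.1) they satisfy

$$F^{\mathcal I}_{\mathcal P}:=\mathcal A\cap\mathcal I_{\mathcal P}\ \subseteq\ F:=\mathcal A\cap\mathcal C\ \subseteq\ F^{\mathcal O}_{\mathcal P}:=\mathcal A\cap\mathcal O_{\mathcal P}.\tag{4.1}$$

Algorithm 1 of [4] starts from $\mathcal P=\{\Delta^S\}$ and solves both linear programs. It stops if their relative gap is below a given tolerance. Otherwise it bisects a simplex of $\mathcal P$ and repeats. Our analysis applies to any sequence of partitions, however it is generated.

### 4.2. Convergence

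Suppose that $F$ is bounded and contains a *strictly feasible* point, that is, a matrix $\widehat X\in\mathcal A\cap\operatorname{int}\mathcal C$. Using (2.1), fix $M,\mu>0$ with

$$\|X\|\le M\ \text{ for all }X\in F,\qquad x^T\widehat Xx\ge\mu\ \text{ for all }x\in\Delta^S.\tag{4.2}$$

The next lemma reverses the inclusions (4.1) up to a small contraction.

**Lemma 4.1.** *Assume (4.2), and let $\mathcal P$ be a simplicial partition with $\theta:=M\delta(\mathcal P)^2/(2\mu)<1$. Then*

$$(1-\theta)F^{\mathcal O}_{\mathcal P}+\theta\widehat X\ \subseteq\ F^{\mathcal I}_{\mathcal P}.$$

*Proof.* Let $X\in F^{\mathcal O}_{\mathcal P}$ and $X_t:=(1-t)X+t\widehat X\in\mathcal A$ for $t\in[0,1]$. Then $v^TX_tv\ge t\mu$ for all $v\in V_{\mathcal P}$. Whenever $X_t\in F$, we have $\|X_t\|\le M$, and Lemma 2.2 gives

$$u^TX_tv\ \ge\ t\mu-\tfrac12M\delta(\mathcal P)^2=(t-\theta)\mu\quad\text{for all pairs }(u,v)\text{ of }\mathcal P.\tag{4.3}$$

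This applies to $X_1=\widehat X$, so $X_1\in\mathcal I_{\mathcal P}$. As $\mathcal I_{\mathcal P}$ is closed, there is a smallest $t\in[\theta,1]$ with $X_t\in\mathcal I_{\mathcal P}$. For this $t$ we have $X_t\in F$ by (4.1), so (4.3) holds. If $t>\theta$, the finitely many inequalities defining $\mathcal I_{\mathcal P}$ would all be strict at $X_t$, and $t$ could be decreased. Hence $t=\theta$. □

We can now prove [4, Theorem 4.2].

**Theorem 4.2.** *Let the feasible set of* (CP) *be bounded and contain a strictly feasible point. Let $\{\mathcal P_\ell\}$ be simplicial partitions of $\Delta^S$ with $\delta(\mathcal P_\ell)\to0$. Then there is an index $\ell_0$ with the following properties.*

(a) *For $\ell\ge\ell_0$, problem $(\mathrm{ILP}_{\mathcal P_\ell})$ has a nonempty bounded feasible set, and each of its optimal solutions $X^{\mathcal I_\ell}$ is feasible for* (CP).

(b) *For $\ell\ge\ell_0$, problem $(\mathrm{OLP}_{\mathcal P_\ell})$ has a nonempty bounded feasible set, and hence an optimal solution $X^{\mathcal O_\ell}$.*

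(c) *For any choice of these solutions, the sequences $\{X^{\mathcal I_\ell}\}$ and $\{X^{\mathcal O_\ell}\}$ both have accumulation points, and all of these solve* (CP).

*Proof.* Let $\theta_\ell:=M\delta(\mathcal P_\ell)^2/(2\mu)$. Then $\theta_\ell\to0$, so we can choose $\ell_0$ with $\theta_\ell<1$ for all $\ell\ge\ell_0$. For such $\ell$ and any $X\in F^{\mathcal O}_{\mathcal P_\ell}$, Lemma 4.1 shows that $Y:=(1-\theta_\ell)X+\theta_\ell\widehat X$ belongs to $F^{\mathcal I}_{\mathcal P_\ell}\subseteq F$. Moreover,

$$\|X-Y\|=\frac{\theta_\ell}{1-\theta_\ell}\,\|Y-\widehat X\|\ \le\ \eta_\ell:=\frac{2M\theta_\ell}{1-\theta_\ell}.\tag{4.4}$$

The outer feasible set contains $\widehat X$, so both feasible sets are nonempty. The inner one lies in the bounded set $F$, and the outer one lies within distance $\eta_\ell$ of $F$. This proves (a) and (b).

Taking $X=X^{\mathcal O_\ell}$ in (4.4) and using (4.1), we get

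$$\langle C,X^{\mathcal O_\ell}\rangle-\|C\|\eta_\ell\ \le\ \langle C,Y\rangle\ \le\ \langle C,X^{\mathcal I_\ell}\rangle\ \le\ \max(\mathrm{CP})\ \le\ \langle C,X^{\mathcal O_\ell}\rangle.\tag{4.5}$$

Since $\eta_\ell\to0$, the objective values of both sequences tend to $\max(\mathrm{CP})$, and their distances to the compact set $F$ tend to zero. This proves (c). □

By (4.5), the gap between the two linear programs is at most $\|C\|\eta_\ell=O(\delta(\mathcal P_\ell)^2)$. In agreement with the sharpness results of [2], a small example shows that the exponent cannot be raised.

*Example 4.3.* Maximize $c$ subject to

$$X(c)=\begin{pmatrix}c&-2\\-2&5-c\end{pmatrix}\in\mathcal C .$$

The feasible values are $1\le c\le4$, and $X(5/2)$ is strictly feasible. Divide $\Delta^S$ into $N$ equal segments, where $N$ is not a multiple of $3$. Then $\delta(\mathcal P)^2=2/N^2$. At a vertex $v=(s,1-s)^T$ we have $|3s-1|\ge1/N$ and

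$$v^TX(c)\,v=(3s-1)^2-(c-4)(1-2s).$$

Hence $X(4+N^{-2})\in\mathcal O_{\mathcal P}$, and the gap is at least $\frac12\delta(\mathcal P)^2$.

## 5. Fine-tuning the algorithm

The implementation in [4] bisects a longest *active* edge, so the diameter need not tend to zero. Here a pair $(u,v)$ is active at a solution $X^{\mathcal I}$ of $(\mathrm{ILP}_{\mathcal P})$ if $u^TX^{\mathcal I}v=0$. Let $\alpha$ be the maximum of $\|u-v\|$ over the active pairs, with $\alpha=0$ if there are none. The segment used in Lemma 4.1 handles this rule as well.

**Theorem 5.1.** *Let $F$ be bounded with a strictly feasible point, and let $M,\mu$ satisfy (4.2). Suppose that $(\mathrm{ILP}_{\mathcal P})$ is feasible, with optimal solution $X^{\mathcal I}$. If $R\ge M$ and $X\in F^{\mathcal O}_{\mathcal P}$ satisfies $\|X\|\le R$, then*

$$\langle C,X\rangle-\langle C,X^{\mathcal I}\rangle\le\|C\|R^2\alpha^2/\mu .$$

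*Proof.* Put $t=R\alpha^2/(2\mu)$, so that the right-hand side equals $2R\|C\|t$. For $t\ge1$ the claim holds because $\|X-X^{\mathcal I}\|\le2R$.

For $t<1$, the matrix $X_t=(1-t)X+t\widehat X\in\mathcal A$ satisfies $\|X_t\|\le R$ and $v^TX_tv\ge t\mu$ for all $v\in V_{\mathcal P}$. By Lemma 2.2, $u^TX_tv\ge t\mu-\frac12R\alpha^2=0$ for every active pair. A sufficiently short step from $X^{\mathcal I}$ toward $X_t$ therefore stays in $F^{\mathcal I}_{\mathcal P}$. Optimality of $X^{\mathcal I}$ gives $\langle C,X_t\rangle\le\langle C,X^{\mathcal I}\rangle$. Consequently,

$$\langle C,X-X^{\mathcal I}\rangle\le\langle C,X-X_t\rangle=t\langle C,X-\widehat X\rangle\le2R\|C\|t.\qquad\square$$

Under the same assumptions on $F$, consider a run in which the inner programs are feasible and $\alpha\to0$. Taking for $X$ an optimal solution of (CP), we see that the inner values tend to $\max(\mathrm{CP})$. This is [4, Theorem 5.2].

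Suppose in addition that the outer feasible set is bounded in some iteration. Bisection only adds vertices, so a single $R$ bounds all later outer feasible sets. Taking for $X$ the outer solution then shows that the outer values also tend to $\max(\mathrm{CP})$.

## 6. Conclusions

For a bounded, strictly feasible copositive program and a sufficiently fine partition, the inner feasible set contains a slightly contracted copy of the outer one. The convergence theorem of Bundfuss and Dür is a direct consequence of this inclusion.

Two points about the active edge rule are not settled here:

- Which conditions on the data guarantee that $\alpha\to0$?
- If $\alpha\to0$ but all outer feasible sets are unbounded, when does the gap still close?
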